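# Muon Can Converge to Strict Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly initialized gradient descent almost surely avoids strict saddle points, and recent work argues that Muon leaves them in a time independent of the dimension. We prove that Muon need not leave at all. The result holds for every momentum factor in $(0,1)$, heavy-ball or Nesterov, and for both the standard five-step Newton–Schulz map and the exact polar factor. We construct nondegenerate indefinite quadratics on which Muon, started from a zero buffer and Gaussian weights of width $n$, converges to the saddle with probability $1-e^{-\Omega(n)}$ whenever the learning rate decays slowly enough to zero. The trap is an exponentially attracting cycle of period four, so it survives small adversarial errors in the gradient and in the orthogonalization. With a constant learning rate and isotropic Gaussian noise of small constant norm, Newton–Schulz Muon needs $e^{\Omega(D)}$ steps to escape, where $D$ is the number of parameters. Adam escapes the same instance in a number of steps independent of $D$.

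## 1 Introduction

Large neural networks are trained on landscapes with many saddle points. A basic reason to trust first-order methods there is that negative curvature repels them. Gradient descent converges to a strict saddle only from a null set of initial points [4], and a small perturbation makes the escape time polylogarithmic in the dimension [8].

Muon [2, 3] orthogonalizes its momentum matrix before each step. Since this amplifies weak directions, one expects it to leave saddles especially quickly. Long, Gu and Xie [1] argue that its escape time is dimension-free, while that of AdamW grows polynomially with the dimension. They model the gradient as a low-rank signal from negative curvature plus zero-mean noise. This leaves open a more basic question: *does Muon avoid strict saddles?*

The answer is no, even for quadratics. The cause lies in the directions of positive curvature, which the signal-plus-noise model omits. Muon's step does not shrink with the gradient, so it keeps oscillating in those directions. The oscillation rotates the singular vectors of the momentum and can reverse the average response to a slope in another direction. In that direction Muon moves uphill.

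**Our Contributions.**

**(1) Failure of saddle avoidance (Theorems 1 and 2).** Muon converges to the saddle of an indefinite quadratic from an open set of initial weights. In high dimension this set can carry all but an exponentially small part of a standard Gaussian initialization.

**(2) An exponential separation in favor of Adam (Theorem 3).** Under small isotropic noise, Muon's escape time is exponential in the dimension on an instance that Adam and SGD leave in dimension-free time.

**(3) The roles of orthogonalization and momentum (Proposition 1).** Scalar normalization of the momentum cannot produce the trap, but one cubic Newton–Schulz step already creates an attracting cycle. For the exact polar factor, such a cycle requires momentum.

## 2 Related Work

**Saddle Avoidance.** Avoidance theorems cover gradient descent [4], including with vanishing steps [6], the heavy-ball method [5], and normalized gradient flow [7]. Gradient descent can take exponentially long to pass a chain of saddles [9], but it leaves each of them. Attraction to saddles or maxima is known for SGD with multiplicative noise and large steps [10] and for sharpness-aware minimization [11]. Our trap needs only one quadratic and exact gradients, and it exists at arbitrarily small learning rates.

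**Muon Near Saddles.** Besides [1], the results closest to our question concern matrix factorization and are positive. They give convergence independent of the condition number [12], the absence of slow saddle-to-saddle dynamics [13], and the bypass of a saddle visited by gradient flow [14]. Our results show that this behavior does not extend to all strict saddles.

**Cycles and Nonconvergence.** With a constant step, Muon can be confined to a lattice or a two-cycle near the minimizer of a convex quadratic [15, 16]. That error vanishes with the learning rate. Muon can also fail on nonsmooth convex functions [17, 18]. We know of no earlier proof that it converges to a strict saddle of a smooth function from an open set.

**Borrowed Ideas.** Prescribing a cycle and fitting the objective to it is the approach of [19] to the heavy-ball method. Our mechanism is analogous to Kapitza's pendulum [20] and to absolute negative mobility [21]. Lemma 5 uses the sequence-space method for stable manifolds [22]. Proposition 1(c) adapts the Goles–Olivos energy argument for threshold networks [23].

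## 3 Theoretical Results

We first state the results and then explain the mechanism. Complete proofs are in the appendices.

### 3.1 Main Theoretical Guarantees

**Algorithm 1 (Muon).** Given $W_0\in\mathbb R^{m\times n}$, learning rates $\eta_t>0$ and $B_0=0$, iterate
$$
\begin{aligned}
G_t&=\nabla f(W_t)+E_t, & M_t&=G_t+\nu B_t,\\
B_{t+1}&=G_t+\mu B_t, & W_{t+1}&=W_t-\eta_t\big(\Phi(M_t)+E_t'\big).
\end{aligned}
$$
For a singular value decomposition $M=U\Sigma V^\top$, the orthogonalization map is $\Phi(M)=U\psi(\Sigma/\|M\|_F)V^\top$. The terms $E_t$ and $E_t'$ are gradient and update errors, and both vanish in the exact algorithm.

The choice $\nu=\mu$ is the heavy-ball form studied in [1]. Because $\Phi$ is scale invariant, $\nu=\mu^2/(1+\mu)$ gives the Nesterov form of [2]. Shape factors such as $0.2\sqrt{\max(m,n)}$ are absorbed into $\eta_t$.

The main quantity describing $\psi$ is its logarithmic slope at one point:
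$$
\kappa=\frac{x\psi'(x)}{\psi(x)}\Big|_{x=1/\sqrt2}.
$$

**Assumption 1 (Momentum and Orthogonalization).** We have $0<\mu<1$ and $\nu\in\{\mu,\ \mu^2/(1+\mu)\}$, and one of the following cases holds.

- **(NS)** $\psi$ is an odd polynomial with $\psi'(0)>0$, $\psi(1/\sqrt2)>0$ and $\kappa\le0$. Also $m\ge4$ and $n\ge2$. Here $\|\cdot\|$ is the Frobenius norm and $d=mn$.
- **(P)** $\psi\equiv1$ on $(0,1]$, so $\Phi$ is the polar factor and $\kappa=0$. Also $n$ is even and $m\ge2n$. Here $\|\cdot\|$ is the operator norm and $d=m$.

Transposed shapes are covered by symmetry. The positive constants $c,c_0,C$ depend only on $\mu,\nu,\psi$.

**Remark 1 (Standard Muon Is Covered).** The usual $\psi$ is the fivefold composition of $\rho(x)=3.4445x-4.7750x^3+2.0315x^5$. To three decimals, the orbit of $1/\sqrt2$ under $\rho$ is
$$0.707,\quad 1.107,\quad 0.712,\quad 1.101,\quad 0.706,\quad 1.108.$$
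On the positive axis, $\rho'$ is negative exactly between its roots $0.554\ldots$ and $1.050\ldots$. The five factors in the chain rule therefore have signs $-,+,-,+,-$, and $\kappa<0$.

**Definition 1 (Escape Time).** For a self-adjoint operator $\mathcal H$ on $\mathbb R^{m\times n}$, let
$$
f(W)=\tfrac12\langle W-W^*,\mathcal H(W-W^*)\rangle, \tag{1}
$$
and let $\Pi_-$ be the projection onto the span of the eigenvectors with negative eigenvalues. The escape time at radius $r$ is $\tau_r=\inf\{t:\|\Pi_-(W_t-W^*)\|\ge r\}$.

**Theorem 1 (Robust Convergence to a Strict Saddle).** Under Assumption 1, there are constants $c_0,C$ and eight nonzero real numbers, at least one of them negative, that do not depend on $m,n$ and have the following property.

For every $0<\delta\le c_0$, there are a matrix $X^\circ$ with $\|X^\circ\|\le C$ and a self-adjoint $\mathcal H$ whose eigenvalues are these eight numbers and $mn-8$ copies of $\delta$. Run Algorithm 1 on (1), with any $W^*$. If
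$$
\|\mathcal H(W_0-W^*-\eta_0X^\circ)\|\le c_0\eta_0 \tag{2}
$$
and, for all $t<T$,
$$
|\eta_t/\eta_{t+1}-1|\le c_0\delta,\qquad \|E_t\|\le c_0\eta_t,\qquad \|E_t'\|\le c_0, \tag{3}
$$
then for all $t\le T$,
$$
\|W_t-W^*\|\le C\eta_t/\delta,\qquad \|\Pi_-(W_t-W^*)\|\le C\eta_t. \tag{4}
$$
In particular, if (3) holds for all $t$ and $\eta_t\to0$, then $W_t\to W^*$.

Condition (2) holds on a set with nonempty interior. Condition (3) allows adversarial errors. It also allows all the nonsummable schedules $\eta_t=\eta_0(1+t/t_0)^{-\alpha}$ with $0<\alpha\le1$ and $t_0\ge1/(c_0\delta)$.

**Corollary 1 (Beyond Exact Quadratics).** Take $E_t=0$. Then (4) also holds for every objective satisfying
$$\|\nabla f(W)-\mathcal H(W-W^*)\|\le(c_0\delta/C)\|W-W^*\|$$
on the ball of radius $C\eta_0/\delta$ about $W^*$. These include coercive objectives whose critical points are all nondegenerate, whose local minima are all global, and for which $f(W^*)-\min f$ is arbitrarily large.

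**Theorem 2 (Capture from Gaussian Initialization).** Let $\eta_0,s>0$, and let $W_0$ have independent $\mathcal N(0,s^2)$ entries. In Theorem 1 choose
$$W^*=-\eta_0X^\circ,\qquad \delta=c_0\min\{1,\ \eta_0/(12s\sqrt d)\}.$$
Then (2) holds with probability at least $1-\varepsilon_0$, where
$$\varepsilon_0=e^{-d/2}+16e^{-c\eta_0^2/s^2}.$$
On this event, Muon converges to the saddle whenever $\eta_t\to0$ and (3) holds.

For the usual scaling $s^2=1/n$ and any fixed $\eta_0$, the failure probability is $e^{-\Omega(n)}$. In case (P) with $m=O(n)$, the condition number of $\mathcal H$ is also bounded independently of the dimension.

**Theorem 3 (Exponential Trapping of Muon and Dimension-Free Escape of Adam).** Take the objective and initialization of Theorem 2, with $\eta_t\equiv\eta$ and $E_t'=0$. Let the $E_t$ have independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma\sqrt d\le c_0\eta/3$. Let $r>C\eta$.

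**(1)** For every integer $T\ge0$, Muon satisfies
$$\mathbb P(\tau_r\le T)\le\varepsilon_0+Te^{-d/2}.$$
Thus $\tau_r>e^{d/4}$ with probability at least $1-\varepsilon_0-e^{-d/4}$.

**(2)** In case (NS), run bias-corrected Adam on the same instance, with learning rate $\alpha>0$, parameters $\beta_1,\beta_2\in[0,1)$, and no stabilizer or weight decay. With probability at least $1-\varepsilon_0-4Te^{-cd}$,
$$\tau_r\le T:=\Big\lceil\frac{3r}{(1-\beta_1)\alpha}\Big\rceil.$$
The same holds for SGD with $T=\lceil\log(Cr/\eta)/\log(1+c\alpha)\rceil$.

The noise matrices may have norm of order $\eta$, independently of the dimension. Muon is unchanged when $f$ and $E_t$ are multiplied by a common positive constant, so a sharper saddle accommodates any prescribed noise level. By (4), part (1) also holds for the exit time from a ball of radius greater than $C\eta/\delta$. Exit from a Frobenius ball is the notion of escape used in [1].

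**Proposition 1 (What Creates the Trap).**

**(a)** If $\psi(x)=x$, so that $\kappa=1$, then on any quadratic (1) the exact algorithm never decreases $\|\Pi_-(W_t-W^*)\|_F$.

**(b)** For heavy-ball momentum, replace $\kappa\le0$ in (NS) by
$$0<\kappa<1,\qquad 8\kappa(1-\mu)^2<3\mu(1-\kappa)^2.$$
Then Theorem 1 still holds, provided the buffer starts within $c_0\eta_0$ of $\eta_0B^\circ$ for a certain matrix $B^\circ$.

**(c)** For the exact polar factor with $\mu=\nu=0$ and a constant learning rate, no quadratic (1) has an asymptotically stable periodic orbit with full-rank gradients.

At $\mu=0.95$, part (b) covers every $\kappa\in(0,0.9]$. One cubic step, $\psi(x)=\frac32x-\frac12x^3$, has $\kappa=0.6$.

### 3.2 Technical Overview of the Trapping Dynamics

**Pathway I: A Cycle of Period Four.** On a scalar quadratic, sign descent with momentum has orbits of periods four and two. For a particular ratio of curvatures, both orbits can have momenta that alternate between the same two magnitudes $p$ and $q$. We place them in the upper and lower halves of a $4\times2$ matrix. The normalized singular values of the momentum then stay fixed while its singular vectors move. This gives an explicit orbit for every $\psi$.

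**Pathway II: Reversal of the Drift.** Near this orbit, the Jacobian of $\Phi$ periodically couples a flat direction to a sharp one. Let $k$ be the effective curvature of the sharp direction. For the polar factor, its response multiplies the average speed in the flat direction by
$$
\frac1{1-k/k_0},\qquad k_0=\frac{2pq}{p^2+q^2}<1.
$$
The sharp direction is unstable for $k_0<k<1$, but it becomes stable again just above $k=1$. There the factor is negative, so weak negative curvature acts as a restoring force. The exact factorization (9) below makes this rigorous.

**Entering the Trap.** We solve a limiting case explicitly and apply the implicit function theorem to obtain a trajectory from a zero buffer to the cycle. Finally, we embed this eight-dimensional core in a large matrix. A Gaussian initialization has a very small projection onto the core, and weak positive curvature controls the remaining directions uniformly in the dimension.

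## 4 Limitations and Open Problems

**Size and Prevalence of Traps:** These are worst-case constructions. The Hessian depends on the momentum parameters and on $\psi$, and in Theorem 2 the saddle is positioned according to $\eta_0$. We have not estimated $c_0$, which may be very small. We report no experiments and do not claim that such cycles occur in language-model training.

**Other Regimes:** Condition (3) excludes abrupt schedule changes and noise that dominates the oscillation. A fixed stabilizer $\epsilon$ in the Frobenius normalization acts as an update error of order $\epsilon/\eta_t$. It is therefore covered only while $\eta_t\ge C\epsilon$.

**Remaining Cases:** Square matrices are covered for Newton–Schulz Muon but not for the exact polar factor. Proposition 1(c) excludes our mechanism for momentum-free polar descent, but it does not prove that this method avoids saddles.

## 5 Conclusion

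Muon does not share the saddle-avoidance property of gradient descent. Momentum and orthogonalization together can make a strict saddle attracting, and the escape time under small isotropic noise can be exponential in the dimension. Any dimension-free escape guarantee for Muon must therefore restrict the objective or the noise regime, or modify the algorithm.

## Appendix A. Formal Statements and Proofs of Supporting Lemmas

Rescaling the learning rate, we assume $\psi(1/\sqrt2)=1$. Define
$$
\theta=\mu-\nu,\qquad q=\frac{\nu}{1+\mu^2},\qquad p=1-\mu q,\qquad k_0=\frac{2pq}{p^2+q^2},
$$
$$
g_-=-\frac{2q}{1-\theta^2},\qquad g_+=1+\theta g_-,\qquad \Lambda=g_+-g_-.
$$
Thus $\theta=0$ for heavy-ball momentum and $\theta=\mu/(1+\mu)$ for Nesterov momentum. Direct substitution gives
$$
0<q<p,\qquad \mu p-\theta=q,\qquad \Lambda=1+\frac{2q}{1+\theta}=\frac{(1+\mu)(p+q)}{1+\theta}. \tag{5}
$$

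In this appendix the objective is $\frac12\langle X,HX\rangle$ on $\mathbb R^{4\times2}$, the learning rate is $1$, and there are no errors. Substituting $B_t=(M_t-G_t)/\nu$, Algorithm 1 becomes the map $\mathcal T$ given by
$$
G_{t+1}=G_t-H\Phi(M_t),\qquad M_{t+1}=\mu M_t+G_{t+1}-\theta G_t. \tag{6}
$$
A zero initial buffer means $M_0=G_0$.

### A.1 The Cycle and Its Linearization

Let $\Pi_1$ and $\Pi_2$ project onto the upper and lower two rows. Define the four-periodic sequences
$$
(J_0,J_1,J_2,J_3)=(I,\ \Pi_1-\Pi_2,\ \Pi_2-\Pi_1,\ -I),\qquad (\bar r_0,\bar r_1,\bar r_2,\bar r_3)=(p,q,p,q).
$$

**Lemma 1 (An Explicit Four-Cycle).** Let $S^\top S=I_2$. Let $K$ be a self-adjoint operator that commutes with $\Pi_1$ and satisfies $KS=S$. Put $H=K(\Pi_1+\Lambda\Pi_2)$. Then (6) has the orbit
$$
M_t=\bar r_tJ_tS,\qquad G_t=x_t\Pi_1S+x_t'\Pi_2S,
$$
where $x=(1,0,-1,0)$ and $x'=(g_+,g_-,g_+,g_-)$ are extended periodically.

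*Proof.* Each $J_tS$ has orthonormal columns, so $\Phi(M_t)=J_tS$. Also $HJ_tS=(\Pi_1+\Lambda\Pi_2)J_tS$, which gives the first equation of (6). The second reduces to four scalar identities, which follow from the definitions and (5):
$$
q=\mu p-\theta,\qquad -p=\mu q-1,\qquad -q=\mu p+g_--\theta g_+,\qquad p=-\mu q+g_+-\theta g_-.\qquad\blacksquare
$$

The map $\mathcal T$ commutes with $J_2$, acting on both components. Hence $\mathcal R=J_2\mathcal T^2$ fixes $(G_0,M_0)$, and $\mathcal T^4=\mathcal R^2$.

Let $P=\Phi'(S)$ and $L=KP$. Since $\Phi'(M_t)=\bar r_t^{-1}J_tPJ_t$, perturbations $(g,h)$ of $(G,M)$ obey
$$
\xi_t=\bar r_t^{-1}LJ_th_t,\qquad g_{t+1}=g_t-(\Pi_1+\Lambda\Pi_2)J_t\xi_t,\qquad h_{t+1}=\mu h_t+g_{t+1}-\theta g_t. \tag{7}
$$

This system makes sense for any operator $L$ on a space split by $\Pi_1,\Pi_2$ into parts of dimensions $n_1,n_2$. Let $\chi_L$ be the characteristic polynomial of $(g_0,h_0)\mapsto(J_2g_2,J_2h_2)$. Call $L$ *stable* if all roots of $\chi_L$ lie in the open unit disc. If $KP$ is stable, the cycle is exponentially attracting.

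We use the following *sign rule* repeatedly. If a real monic polynomial has one real root near $1$ and all its other roots in the open unit disc, then that root is less than $1$ exactly when the polynomial is positive at $1$.

Put $\phi(\lambda)=(\lambda-1)(\lambda-\mu^2)$ and $R=\operatorname{diag}(p,q)$. Define
$$
F(z)=\frac{z-\theta}{(1-z)(z-\mu)},\qquad \Theta_\zeta=\begin{pmatrix}0&1\\ \zeta&0\end{pmatrix},
$$
$$
U(\lambda)=R^{-1}F(\Theta_{-\lambda}),\qquad V(\lambda)=\Lambda R^{-1}F(-\Theta_\lambda).
$$

**Lemma 2 (Factorization of the Characteristic Polynomial).** As rational functions of $\lambda$,
$$
\chi_L(\lambda)=\phi(-\lambda)^{n_1}\phi(\lambda)^{n_2}\det\big(I-L\Pi_1\otimes U-L\Pi_2\otimes V\big). \tag{8}
$$
For a constant $C_*>0$ independent of $L$,
$$
\chi_L(1)=C_*(-1)^{n_2}\det(I-L)\det(k_0\Pi_1-L). \tag{9}
$$

*Proof.* **Step 1: Two Schur complements.** Treat $(g_0,h_0,\xi_0,\xi_1)$ as unknowns. Impose the equations defining $\xi_0,\xi_1$ and the condition $\lambda(g_0,h_0)=(J_2g_2,J_2h_2)$. We compute the determinant of this linear system in two ways.

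The $\xi$ block is unit triangular, and eliminating it gives $\chi_L(\lambda)$. Eliminating $(g_0,h_0)$ instead gives $\phi(-\lambda)^{n_1}\phi(\lambda)^{n_2}$ times the determinant of a Schur complement.

To find this complement, consider one coordinate with $g_{t+1}=g_t-y_t$ and $(g_2,h_2)=\zeta(g_0,h_0)$. The time shift acts on pairs as $\Theta_\zeta$, so
$$(h_0,h_1)^\top=F(\Theta_\zeta)(y_0,y_1)^\top.$$
On the range of $\Pi_1$ we have $\zeta=-\lambda$ and $J_0=J_1=1$. On the range of $\Pi_2$ we have $\zeta=\lambda$, and the signs $(J_0,J_1)=(1,-1)$ conjugate $\Theta_\lambda$ to $-\Theta_\lambda$. This proves (8).

**Step 2: Evaluation at one.** Since $\Theta_\zeta^2=\zeta I$, we can write $F(\pm\Theta_\zeta)=F_e(\zeta)I\pm F_o(\zeta)\Theta_\zeta$, with
$$
F_e(\zeta)=\frac{\theta\mu-(1+\mu-\theta)\zeta}{\phi(\zeta)},\qquad \det F(\pm\Theta_\zeta)=\frac{\theta^2-\zeta}{\phi(\zeta)}. \tag{10}
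$$

Let $\mathbf 1=(1,1)^\top$. By the first two identities in the proof of Lemma 1, the scaled rotation $F(\Theta_{-1})$ sends $\mathbf 1$ to $(p,q)^\top$. Therefore $U(1)\mathbf 1=\mathbf 1$ and $\det U(1)=1/k_0$.

The matrix
$$V^{-1}=\Lambda^{-1}(\Theta_\lambda+\theta)^{-1}(\Theta_\lambda+\mu)(1+\Theta_\lambda)R$$
is analytic at $\lambda=1$. There it is singular and, by (5), fixes $\mathbf 1$. So at $\lambda=1$, the matrices $U^{-1}$ and $V^{-1}$ are triangular in a common basis, with diagonals $(1,k_0)$ and $(1,0)$.

Rewrite (8) as
$$
\big(\phi(-\lambda)\det U\big)^{n_1}\big(\phi(\lambda)\det V\big)^{n_2}\det\big(\Pi_1\otimes U^{-1}+\Pi_2\otimes V^{-1}-L\otimes I\big).
$$
At $\lambda=1$, the first bracket is positive and the second is $\Lambda^2(\theta^2-1)/(pq)<0$. The last determinant is $\det(I-L)\det(k_0\Pi_1-L)$. This proves (9). ∎

When $n_1=n_2=1$, formula (9) reads
$$
\chi_L(1)=C_*\det(I-L)\,(k_0L_{22}-\det L). \tag{11}
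$$

### A.2 Stabilizing Negative Curvature

**Lemma 3 (Three Planar Systems).** Let $n_1=n_2=1$, and let $w=(a,b)^\top$ be a unit vector with $a,b>0$.

**(a)** Let $L=I-ww^\top$. If $a$ is small enough, or if $\theta=0$ and $a=1/2$, then $1$ is a simple root of $\chi_L$ and the other roots lie in the open unit disc.

**(b)** If $L'$ has positive diagonal entries, then $\gamma L'$ is stable for all small $\gamma>0$.

**(c)** Let $N=I-(1-\kappa)ww^\top$. Suppose that $N_{11}>0$ and
$$
(1-k_0)\kappa<k_0(1-\kappa)^2a^2b^2. \tag{12}
$$
Then there is $k>1$ such that $\operatorname{diag}(k/N_{11},-\gamma)N$ is stable for all small $\gamma>0$.

*Proof.* **Step 1: Scalar systems.** One scalar step with $g_{t+1}=g_t-xh_t$ has determinant $\mu-\theta x$. Put
$$D_x=(\mu-\theta x/p)(\mu-\theta x/q).$$
By (9), the scalar system with $L=1$ has a root at $1$. Its characteristic polynomial is therefore $(\lambda-1)(\lambda-D_1)$ on a line in the range of $\Pi_1$. On a line in the range of $\Pi_2$, it is $(\lambda-1)(\lambda-D_\Lambda)$.

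By (5), $D_1=(\mu q-\theta)/p=(1-\theta)/p-1$, which lies in $(-1,1)$. Also $\theta\Lambda\le\mu(p+q)$, so
$$D_\Lambda=\mu^2-\frac{\theta\Lambda}{pq}\big(\mu(p+q)-\theta\Lambda\big)\le\mu^2.$$

**Step 2: Proof of (a).** Put $u=b^2$ and $v=a^2$. Since $L=(b,-a)^\top(b,-a)$ has rank one, (8) gives
$$\chi_L=\phi(\lambda)\phi(-\lambda)\det(I-uU-vV).$$
For $2\times2$ matrices and $u+v=1$, we have $\det(uA+vA')=u\det A+v\det A'-uv\det(A-A')$. Hence
$$
\chi_L=u\,\phi(\lambda)(\lambda-1)(\lambda-D_1)+v\,\phi(-\lambda)(\lambda-1)(\lambda-D_\Lambda)+\frac{uv}{pq}\,\Gamma(\lambda), \tag{13}
$$
where $\Gamma=-pq\,\phi(\lambda)\phi(-\lambda)\det(U-V)$. Using (10) and $\operatorname{tr}(\Theta_{-\lambda}\Theta_\lambda)=0$, we obtain
$$
\Gamma(\lambda)=\Lambda^2(\lambda-\theta^2)\phi(-\lambda)-(\lambda+\theta^2)\phi(\lambda)+2\Lambda\big(\theta^2\mu^2-(1+\mu-\theta)^2\lambda^2\big).
$$
The coefficients of $\lambda^3$, $\lambda$ and $1$ in this cubic are
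$$
\Gamma_3=\Lambda^2-1>0,\qquad \Gamma_1=\Gamma_3\big(\mu^2-(1+\mu^2)\theta^2\big),\qquad \Gamma_0=-\theta^2\mu^2(\Lambda-1)^2.
$$

By (11), $\chi_L(1)=0$, so $\Gamma(1)=0$. It follows that $\Gamma'(1)=\Gamma_3-\Gamma_1-2\Gamma_0>0$. The first term of (13) has a double root at $1$, and the second has positive derivative there. Thus $\chi_L'(1)>0$.

As $a\to0$, the roots of $\chi_L/(\lambda-1)$ tend to $1,\mu^2,D_1$. The sign rule proves the claim for small $a$.

If $\theta=0$, then $D_1=D_\Lambda=\mu^2$, $\Gamma=(\Lambda^2-1)\lambda\phi(\lambda)$, and $p=1/(1+\mu^2)$. So
$$
\chi_L=\phi(\lambda)\big(\lambda^2-(1+\mu^2)\omega\lambda+\mu^2\big),\qquad \omega=u-v-2(\Lambda+1)uv.
$$
Here $1<\Lambda<2$, so $v=1/4$ gives $-5/8<\omega<-1/4$. Since $|\omega|<1$ and $\mu<1$, both roots of the last quadratic lie in the open unit disc.

**Step 3: Proof of (b).** At $\gamma=0$, the roots are $\pm1$ and $\pm\mu^2$. Expand (8) to first order in $\gamma$, using
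$$\operatorname{tr}U=(1/p+1/q)F_e(-\lambda),\qquad \operatorname{tr}V=\Lambda(1/p+1/q)F_e(\lambda).$$
The numerator of $F_e$ at $1$ is $-(1+\mu)(1-\theta)<0$. So for some $C'>0$,
$$
\chi_{\gamma L'}(-1)=C'\gamma L'_{11}+O(\gamma^2),\qquad \chi_{\gamma L'}(1)=C'\Lambda\gamma L'_{22}+O(\gamma^2).
$$
Both values are positive for small $\gamma$. Hence the simple roots at $-1$ and $1$ both move inward.

**Step 4: Proof of (c).** At $\gamma=0$, the matrix $L$ is triangular with diagonal $(k,0)$. Its polynomial is $\phi$ times a quadratic. That quadratic has roots $1,D_1$ when $k=1$. By (9), its value at $1$ is a positive multiple of $(1-k)(k_0-k)$. Both of its roots therefore lie in the open unit disc when $k$ is slightly greater than $1$.

We have $\det N=\kappa$ and $N_{11}N_{22}=\kappa+(1-\kappa)^2a^2b^2$. By (12), we can choose this $k$ so that also $k\kappa<k_0N_{11}N_{22}$. For small $\gamma>0$, (11) gives
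$$
\chi_L(1)=C_*\big(k-1+O(\gamma)\big)\frac{\gamma}{N_{11}}\big(k_0N_{11}N_{22}-k\kappa\big)>0.
$$
The sign rule completes the proof. ∎

**Construction of the Saddle.** For parameters $a$ and $\Delta$, let $a_1=a(1+\Delta)$, $a_2=a(1-\Delta)$ and $b_i=(1-a_i^2)^{1/2}$. Set
$$
S=\begin{pmatrix}a_1&0\\0&a_2\\b_1&0\\0&b_2\end{pmatrix}.
$$
Split $\mathbb R^{4\times2}$ into the orthogonal planes $\mathcal E_i=\mathbb R^2\otimes Z_i$, where
$$
Z_0=I,\qquad Z_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Z_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z_3=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
The space $\mathcal D=\mathcal E_0\oplus\mathcal E_1$ consists of the matrices whose two square blocks are diagonal. It contains $S$ and is preserved by $\Phi$.

Let $b=(1-a^2)^{1/2}$, let $N$ be as in Lemma 3, and let $\varsigma=\operatorname{sign}N_{22}$. Define $K$ as follows.

- On $\Pi_1\mathcal D$, it is $1$ along $\Pi_1S$ and $\gamma$ on the orthogonal line.
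- On $\Pi_2\mathcal D$, it is $1$ along $\Pi_2S$ and $\varsigma\gamma$ on the orthogonal line.
- On $\mathcal E_2$, it is $\operatorname{diag}(k/N_{11},-\gamma)$.
- On $\mathcal E_3$, it is $\gamma I$.

Lemma 1 applies. For $k,\gamma>0$, the Hessian $H=K(\Pi_1+\Lambda\Pi_2)$ is invertible and has the negative eigenvalue $-\Lambda\gamma$. The entries $X_{32}$ and $X_{41}$ enter the objective only through the term
$$
-\Lambda\gamma\,X_{32}X_{41}. \tag{14}
$$

**Lemma 4 (The Cycle Attracts).** Let $\kappa<1$. Suppose that $a$ satisfies the hypotheses of Lemma 3(a) and (c), and that $N_{22}\ne0$. Take $k$ from Lemma 3(c). For every sufficiently small $\gamma>0$, and then every sufficiently small $\Delta>0$, the operator $L=KP$ is stable.

*Proof.* **Step 1: The Jacobian.** Differentiating the polar decomposition at $S$ gives
$$
PY=Y-S\Sigma+\kappa S\big(\Sigma-\tfrac12(\operatorname{tr}\Sigma)I\big),\qquad \Sigma=\tfrac12(S^\top Y+Y^\top S). \tag{15}
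$$
Thus $P$ preserves $\mathcal D$ and $\mathcal D^\perp$. The operator $Q=I-P$ is positive semidefinite, with kernel $\{Y:\Sigma=0\}$.

At $\Delta=0$ we have $S=w\otimes I$, and $P$ acts on $\mathcal E_0,\mathcal E_1,\mathcal E_2,\mathcal E_3$ as $I-ww^\top,N,N,I$, respectively. Apply Lemma 3(a) to $\mathcal E_0$, Lemma 3(b) to $\mathcal E_1$ and $\mathcal E_3$, and Lemma 3(c) to $\mathcal E_2$. For small $\gamma$, all roots lie in the open unit disc except one simple root at $1$, which belongs to $\mathcal D$.

By continuity, (9) and the sign rule, it remains to show that $\det(k_0\Pi_1-L)$ and $\det(I-L)$ are positive on $\mathcal D$ for small $\Delta>0$.

**Step 2: The first determinant.** At $\Delta=0$ it equals
$$(-k_0a^2)\big(-\gamma k_0|N_{22}|+O(\gamma^2)\big)>0.$$
It remains positive for small $\Delta$.

**Step 3: The second determinant.** Split $\mathcal D$ into $\operatorname{span}(\Pi_1S,\Pi_2S)$ and its orthogonal complement. In this splitting,
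$$
K=\begin{pmatrix}I&0\\0&\gamma K'\end{pmatrix},\qquad Q=\begin{pmatrix}Q_0&Q_1\\Q_1^\top&Q_2\end{pmatrix},\qquad K'=\operatorname{diag}(1,\varsigma).
$$
For $Y=x\Pi_1S+y\Pi_2S$, we have $\Sigma=\operatorname{diag}(xa_i^2+yb_i^2)$. Since $a_1^2\ne a_2^2$, this vanishes only if $x=y=0$. Hence $Q_0\succ0$, and
$$
\det(I-L)=\det Q_0\cdot\det\Big(I-\gamma K'\big(I-Q_2+Q_1^\top Q_0^{-1}Q_1\big)\Big).
$$
Because $Q\succeq0$, we have $0\preceq Q_1^\top Q_0^{-1}Q_1\preceq Q_2$. The last determinant is therefore $1+O(\gamma)$, uniformly in $\Delta$, and the product is positive. ∎

### A.3 Reaching the Cycle from a Zero Buffer

**Lemma 5 (Entry from Rest).** Fix $\varsigma\in\{\pm1\}$. For all $(a,\gamma,\Delta)$ sufficiently close to zero, (6) has an orbit in $\mathcal D\times\mathcal D$ that starts with $M_0=G_0$ and converges to the cycle of Lemma 1. The singular values of its $M_t$ are bounded away from zero.

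*Proof.* Write $\alpha=(a,\gamma,\Delta)$. At $a=0$, interpret the line through $\Pi_1S$ as the line spanned by the upper block $\operatorname{diag}(1+\Delta,1-\Delta)$. Then the map $\mathcal R_\alpha$ on $\mathcal D^2$ and its fixed point $z_\alpha$ depend smoothly on $\alpha$ near $0$.

**Step 1: The orbit at $\alpha=0$.** Here $S=(0,1)^\top\otimes I$. Start from $G_0=M_0=g_+S$. By induction, $G_t$ alternates between $g_+S$ and $g_-S$, and
$$
M_t=(-1)^tr_tS,\qquad r_t=\bar r_t+(-\mu)^t(g_+-p),
$$
provided that all $r_t>0$. Now $g_+-p=\mu q$ for heavy-ball momentum, and $g_+-p=-\mu q/(1+2\mu)$ for Nesterov momentum. In both cases $r_t\ge(1-\mu)q>0$. This orbit converges to the cycle at rate $\mu^t$.

**Step 2: Variations from rest do not decay.** We claim that the only solution of the linearization along this orbit with $h_0=g_0$ that tends to zero is the zero solution.

At $\alpha=0$, the operator $HP$ on $\mathcal D$ is the orthogonal projection onto the line through $(1,0)^\top\otimes I$. On the complement of this line, $g_t$ is constant and the claim is immediate. On the line, normalize $g_0=h_0=1$. Eliminating $h_t=r_t(g_t-g_{t+1})$ gives
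$$
-r_{t+1}g_{t+2}=(\mu r_t-\theta)g_t+(1-\mu r_t-r_{t+1})g_{t+1}.
$$
The last coefficient is $0$ for odd $t$. For even $t$ it equals $\ell:=(1-\mu)(p-q)$.

Put $e_j=(-1)^jg_{2j}$, $o_j=(-1)^jg_{2j+1}$, and
$$x_j=\mu r_{2j}-\theta=q+\mu^{2j+1}(g_+-p)>0.$$
Then $r_{2j+1}=2q-x_j$, and
$$
r_{2j+1}e_{j+1}=x_je_j+\ell o_j,\qquad o_{j+1}=\frac{\mu r_{2j+1}-\theta}{1-\mu r_{2j+1}}\,o_j,
$$
with $e_0=1$ and $o_0=1-1/g_+$. The products $\pi_j=\prod_{i<j}x_i/r_{2i+1}$ have a positive limit, and
$$
e_j=\pi_j\Big(1+\sum_{i<j}s_i\Big),\qquad s_i=\frac{\ell o_i}{x_i\pi_i}.
$$

For heavy-ball momentum, $g_+=1$, so every $s_i$ vanishes.

For Nesterov momentum, we have $\frac23q\le x_j\le q\le r_{2j+1}\le\frac43q$, as well as $\mu q\le\theta/2$ and $\theta\le1/2$. Therefore
$$
\frac{s_{i+1}}{s_i}=-\frac{\theta-\mu r_{2i+1}}{1-\mu r_{2i+1}}\cdot\frac{r_{2i+1}}{x_{i+1}}\in[-1,0].
$$
Moreover,
$$g_+\ge p-q,\qquad 1-g_+=\frac{2\mu(1+\mu)q}{1+2\mu},\qquad x_0=\frac{(1+2\mu-\mu^2)q}{1+2\mu}.$$
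These give
$$
0<-s_0\le\frac{2\mu(1-\mu^2)}{1+2\mu-\mu^2}<1.
$$
The terms $s_i$ alternate in sign and do not increase in magnitude, so all partial sums lie in $[s_0,0]$.

In both cases $e_j$ stays bounded away from zero, which proves the claim.

**Step 3: Persistence.** The derivative $A=\mathcal R_0'(z_0)$ has eigenvalues $1,1,1,-1$ and $D_1,\mu^2,\mu^2,-\mu^2$. Fix $\varrho$ with $\max(\mu^2,|D_1|)<\varrho<1$. Let $\mathcal Y$ be the Banach space of sequences $(y_j)_{j\ge0}$ in $\mathcal D^2$ with norm $\sup_j\varrho^{-j}\|y_j\|$. Write $\mathcal B(G,M)=M-G$, and define
$$
\Psi(y,\alpha)=\Big(\big(y_{j+1}+z_\alpha-\mathcal R_\alpha(z_\alpha+y_j)\big)_{j\ge0},\ \ \mathcal B(z_\alpha+y_0)\Big)\in\mathcal Y\times\mathcal D.
$$
Step 1 provides a zero $(y^0,0)$ of $\Psi$. Near this zero, $\Psi$ is $C^1$, because $\mathcal R_\alpha$ is smooth near the orbit and fixes $z_\alpha$.

The operator $y\mapsto(y_{j+1}-Ay_j)_j$ maps $\mathcal Y$ onto itself and has a four-dimensional kernel. To see this, solve forward on the spectral subspace inside radius $\varrho$, and sum backward from infinity on the spectral subspace outside it. Adding the four components of $\mathcal B$ gives a Fredholm operator of index zero.

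The Jacobians along the orbit converge to $A$, so $\partial_y\Psi(y^0,0)$ is a compact perturbation of that operator. It is injective by Step 2, and hence invertible. The implicit function theorem gives a zero of $\Psi(\cdot,\alpha)$ close to $y^0$ for every small $\alpha$. This is the required orbit. It is uniformly close to the orbit of Step 1, which gives the bound on singular values. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 1

**Step 1: Fixing the core.** Since $\kappa\le0$, condition (12) holds for every $a\in(0,1)$. For small $a$, we also have $N_{11}=b^2+\kappa a^2>0$, and $N_{22}=a^2+\kappa b^2$ is nonzero with a fixed sign. Choose $a,k,\gamma,\Delta$, in that order, so that Lemmas 4 and 5 both apply.

The orbit of Lemma 5 starts at $X=H^{-1}G_0\in\mathcal D$ with a zero buffer. Since the cycle attracts, every sufficiently close $X\in\mathbb R^{4\times2}$ also leads to it, along a uniformly close orbit. Fix such a point $\bar X_0$ whose $(3,2)$ and $(4,1)$ entries are positive. Denote its orbit by $(\bar G_t,\bar B_t,\bar M_t)$. None of these choices depends on $m$, $n$ or $\delta$.

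**Step 2: Embedding.** Define $\iota:\mathbb R^{4\times2}\to\mathbb R^{m\times n}$ as follows. In case (NS), pad $Y$ with zeros. In case (P), pad $Y\otimes I_{n/2}$ with zero rows. In both cases $\|\iota Y\|=\|Y\|$ and $\Phi(\iota Y)=\iota\Phi(Y)$.

Let $\Pi$ be the orthogonal projection onto $\mathcal C=\operatorname{range}\iota$, and write $Y^\perp=Y-\Pi Y$. The map $\Pi$ is a contraction for $\|\cdot\|$. In case (P), this holds because $\Pi$ deletes rows and then averages over orthogonal conjugations of the second tensor factor. Set
$$
\mathcal H=\iota H\iota^{-1}\Pi+\delta(I-\Pi),\qquad X^\circ=\iota\bar X_0.
$$
The operator $\mathcal H$ is self-adjoint and has the stated spectrum. From now on we identify the core with $\mathcal C$.

On a fixed neighborhood of the matrices $\bar M_t$, the first two derivatives of $\Phi$ are bounded independently of $m,n$. In case (NS), $\Phi$ is a matrix polynomial in $M/\|M\|_F$, and the Frobenius norm is submultiplicative. In case (P), $\Phi(M)=M(M^\top M)^{-1/2}$, and the spectra of $M^\top M$ lie in a fixed compact subset of $(0,\infty)$. The bounds then follow from a power series for $x^{-1/2}$.

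Put $P_t=\Phi'(\bar M_t)$. These operators preserve $\mathcal C$ and approach the Jacobians on the cycle uniformly in $m,n$.

**Step 3: The average Jacobian off the core.** The sum of the four Jacobians on the cycle is
$$
\bar P=(1/p+1/q)\big(\Phi'(\iota S)+\Phi'(\iota J_1S)\big).
$$
We claim that $\bar P$ preserves $\mathcal C^\perp$ and is self-adjoint there, with spectrum in a fixed finite subset of $(0,\infty)$.

In case (NS), put $\psi_0=\psi'(0)/\sqrt2>0$. The Jacobian $\Phi'(\iota S)$ is the identity on the block below the core. On the block to the right of the core, it is left multiplication by $SS^\top+\psi_0(I-SS^\top)$. On the remaining block it is $\psi_0I$. The same description holds with $J_1S$ in place of $S$, which proves the claim.

In case (P), $\Phi'(\iota S)$ is the orthogonal projection
$$Y\mapsto Y-\iota S\operatorname{sym}\big((\iota S)^\top Y\big).$$
Every matrix in its kernel has columns in the range of $\iota S$. The ranges of $S$ and $J_1S$ intersect trivially because $a_ib_i\ne0$. Hence $\bar P\succ0$. On the padded rows, $\bar P$ is a fixed scalar. On matrices $Y\otimes Z$, it acts on $Y$ by one of two fixed operators, according as $Z$ is symmetric or skew-symmetric. This proves the claim.

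The spectral projections $\mathsf Q_i$ of $\bar P$ on $\mathcal C^\perp$ are fixed polynomials in $\bar P$, so they are uniformly bounded for $\|\cdot\|$. The norm $|Y|=\max_i\|\mathsf Q_iY\|$ is therefore uniformly equivalent to $\|\cdot\|$ on $\mathcal C^\perp$. For small $x>0$,
$$
|(I-x\bar P)Y|\le(1-cx)|Y|. \tag{16}
$$

**Step 4: The rescaled iteration.** Put
$$g_t=\nabla f(W_t)/\eta_t,\qquad \beta_t=B_t/\eta_t,\qquad e_t=E_t/\eta_t,\qquad \omega_t=\eta_t/\eta_{t+1}.$$
With $h_t=g_t+e_t+\nu\beta_t$, scale invariance gives
$$
g_{t+1}=\omega_t\big(g_t-\mathcal H(\Phi(h_t)+E_t')\big),\qquad \beta_{t+1}=\omega_t(g_t+e_t+\mu\beta_t). \tag{17}
$$
Let $c_0=\varepsilon^2$, where $\varepsilon$ is a small constant. Below, implied constants are independent of $\varepsilon,\delta,t,m,n$. Condition (2) says $\|g_0-\bar G_0\|\le\varepsilon^2$, so $\|g_0^\perp\|\le2\varepsilon^2$.

We show by induction that $\|g_t^\perp\|\le\varepsilon$ for $t\le T$. Assume this for all times $j\le t$, where $t<T$. Since $\omega_j\mu$ is bounded away from $1$, (17) gives $\beta_j^\perp=O(\varepsilon)$ and $h_j^\perp=O(\varepsilon)$ for $j\le t$.

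**Step 5: Control of the core.** Let $\zeta_j=(\Pi g_j-\bar G_j,\ \Pi\beta_j-\bar B_j)$. As long as $\zeta_j$ is small, Taylor expansion of (17) gives
$$
\zeta_{j+1}=A_j\zeta_j+O(\varepsilon+\|\zeta_j\|^2),
$$
where $A_j$ is the Jacobian of the exact core iteration along the reference orbit.

The $A_j$ converge to a periodic sequence whose product over one period has spectral radius less than $1$, by Lemma 4. Hence $\|A_{j-1}\cdots A_i\|\le C\varrho^{j-i}$ for some $\varrho<1$. Variation of constants yields
$$\|\zeta_{j+1}\|\le C\varepsilon+C\max_{i\le j}\|\zeta_i\|^2.$$
For small $\varepsilon$, induction on $j$ gives $\zeta_j=O(\varepsilon)$ for all $j\le t+1$.

**Step 6: Control of the complement.** We now have $h_j=\bar M_j+O(\varepsilon)$ for $j\le t$. Since $\Phi(\bar M_j)\in\mathcal C$ and $P_j\mathcal C\subset\mathcal C$, equations (3) and (17) give
$$
g_{j+1}^\perp=g_j^\perp-\delta\,(P_jh_j^\perp)^\perp+O(\delta\varepsilon^2). \tag{18}
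$$
In particular, each increment of $g^\perp$ is $O(\delta\varepsilon)$.

The difference $u_j=\beta_j^\perp-g_j^\perp/(1-\mu)$ satisfies $u_0=O(\varepsilon^2)$ and $u_{j+1}=\mu u_j+O(\varepsilon^2)$. Therefore
$$h_j^\perp=c_1g_j^\perp+O(\varepsilon^2),\qquad c_1=1+\nu/(1-\mu).$$
Summing (18) over four steps, for $j+3\le t$, gives
$$
g_{j+4}^\perp=g_j^\perp-c_1\delta\big((P_j+\cdots+P_{j+3})g_j^\perp\big)^\perp+O(\delta\varepsilon^2).
$$
The sum of Jacobians tends to $\bar P$, uniformly in $m,n$. By (16), there is a constant $j_0$ such that, for $j\ge j_0$,
$$
|g_{j+4}^\perp|\le(1-c\delta)|g_j^\perp|+O(\delta\varepsilon^2).
$$
For $j<j_0+4$, the bound on increments gives $g_j^\perp=O(\varepsilon^2)$ directly.

Together these estimates give $\|g_{t+1}^\perp\|=O(\varepsilon^2)$, which is at most $\varepsilon$ when $\varepsilon$ is small. This closes the induction.

We conclude that $\|\mathcal H(W_t-W^*)\|=\eta_t\|g_t\|\le C\eta_t$. The operator $H$ is fixed and invertible, and the range of $\Pi_-$ lies in $\mathcal C$. Both bounds in (4) follow. ∎

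### B.2 Proof of Corollary 1

Treat $\nabla f(W_t)-\mathcal H(W_t-W^*)$ as the gradient error. If (4) holds at time $t$, this error has norm at most $c_0\eta_t$. Theorem 1 then gives (4) at time $t+1$.

For the last statement, let $x_i$ be the coordinates of $W-W^*$ along orthonormal eigenvectors with negative eigenvalues. Add $\sum_i(|x_i|-R_0)_+^4$ to (1), with $R_0$ so large that this term vanishes on the ball.

The result is a separable function. It is a positive quadratic in the other coordinates. In each $x_i$ it is a symmetric double well with three nondegenerate critical points and depth at least $cR_0^2$. The stated properties follow. ∎

### B.3 Proof of Theorem 2

Let $\Xi$ be an $m\times n$ standard Gaussian matrix. We use two standard facts [24]: $\mathbb E\|\Xi\|_{op}\le\sqrt m+\sqrt n$, and a $1$-Lipschitz function of $\Xi$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. In both cases of Assumption 1 we have $\mathbb E\|\Xi\|\le2\sqrt d$, so
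$$
\mathbb P(\|\Xi\|>3\sqrt d)\le e^{-d/2}. \tag{19}
$$

The eight entries of $\iota^{-1}\Pi W_0$ are centered Gaussians with variance at most $s^2$. Fix a small constant $c'>0$. Outside an event of probability at most $\varepsilon_0$,
$$
\|W_0\|\le3s\sqrt d,\qquad \|\Pi W_0\|\le c'\eta_0. \tag{20}
$$
On the event (20),
$$\|\mathcal HW_0\|\le Cc'\eta_0+6\delta s\sqrt d\le c_0\eta_0.$$
Since $W^*=-\eta_0X^\circ$, this is (2). ∎

### B.4 Proof of Theorem 3

**Part (1).** By (19), each bound $\|E_t\|\le c_0\eta$ fails with probability at most $e^{-d/2}$. Take a union bound over $t<T$ and apply Theorems 1 and 2.

**Part (2).** Let $y_t$ and $y_t'$ be the $(3,2)$ and $(4,1)$ entries of $W_t-W^*$. By (14), the corresponding entries of $\nabla f$ are $-\Lambda\gamma y_t'$ and $-\Lambda\gamma y_t$. Also,
$$\|\Pi_-(W_t-W^*)\|\ge(y_t+y_t')/\sqrt2.$$

Both entries of $X^\circ$ are positive constants. Taking $c'$ small in (20), we get $y_0,y_0'\ge y_*:=c\eta$. Since $\sigma\le c_0\eta/(3\sqrt d)$, with probability at least $1-4Te^{-cd}$ the noise in these two entries has magnitude at most $\Lambda\gamma y_*/2$ at every time $t<T$.

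On these events, induction shows that $y_t$ and $y_t'$ increase under either method. Indeed, the stochastic gradient entry for $y_t$ lies in
$$\big[-\tfrac32\Lambda\gamma y_t',\ -\tfrac12\Lambda\gamma y_t'\big],$$
and the symmetric statement holds for $y_t'$.

Adam's bias-corrected first moment is a convex combination of these negative numbers, with weight at least $1-\beta_1$ on the latest one. By monotonicity, the square root of its bias-corrected second moment is at most $\frac32\Lambda\gamma y_t'$. Each step therefore increases $y_t$ by at least $\alpha(1-\beta_1)/3$, and likewise for $y_t'$.

Under SGD, each step multiplies $\min(y_t,y_t')$ by at least $1+\alpha\Lambda\gamma/2$. Both bounds on $\tau_r$ follow. ∎

### B.5 Proof of Proposition 1

**(a)** Consider the coordinate of $W_t-W^*$ along an eigenvector with negative eigenvalue. By symmetry, assume that it starts nonnegative. Inductively, the corresponding coordinates of $G_t$, $B_t$ and $M_t$ are nonpositive. Since $\Phi(M_t)$ is a nonnegative multiple of $M_t$, the coordinate never decreases.

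**(b)** Take $a=1/2$. Then $N_{11},N_{22}>0$, and Lemma 3(a) applies because $\theta=0$. Here $k_0=2\mu/(1+\mu^2)$, so (12) is exactly the assumed inequality. Lemma 4 gives an attracting cycle. Repeat Steps 2–6 of Section B.1 with the cycle itself as the reference orbit, taking $X^\circ$ and $B^\circ$ to be its initial position and buffer.

**(c)** Rescale so that $\eta=1$, and assume $m\ge n$ by transposing if needed. Put $X_t=W_t-W^*$ and $S_t=\Phi(G_t)$. The energy $\mathcal L_t=\langle X_{t+1},\mathcal HX_t\rangle$ satisfies
$$
\mathcal L_{t+1}-\mathcal L_t=-\langle S_t+S_{t+1},G_{t+1}\rangle\le0,
$$
because $S_{t+1}$ maximizes $\langle\cdot,G_{t+1}\rangle$ over the operator-norm unit ball. This maximizer is unique when $G_{t+1}$ has full rank. On a periodic orbit the energy is constant, so $S_{t+1}=-S_t$ and the period is two.

Thus $G_0=S_0R_0$ and $G_1=-S_0R_1$ with $R_0,R_1\succ0$. Start instead from $(1+\varepsilon)X_0$. The first step is unchanged, and the next gradient is $-S_0(R_1-\varepsilon R_0)$. For small $\varepsilon$, its polar factor is still $-S_0$, so the new orbit also has period two. The original orbit is therefore not isolated among periodic orbits and cannot be asymptotically stable. ∎
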